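\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathcal{R}}
\newcommand\X{\mathcal{X}}
\newcommand\Y{\mathcal{Y}}
\newcommand\T{\mathcal{T}}
\newcommand\one{\mathbf{1}}
\newcommand\piref{\pi_{\mathrm{ref}}}
\newcommand\daln{d_{\mathrm{ALN}}}

\title{The optimal sample complexity of inference-time alignment\\ with unknown rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Wang and Xu proved that a binary reward class is alignment learnable exactly when its alignment dimension $d$ is finite, and they asked for the optimal sample complexity. Their learner uses $\widetilde O(k^2(d+\log(1/\delta))/\epsilon)$ slates of $k\geq\gamma^{-1}\ln(2/\epsilon)$ responses, where $\gamma$ is the coverage of the reference policy. For every such $k$, we show that the worst-case sample complexity over classes of dimension $d$ is
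\[
\Theta\left(\frac{\Delta(d,\lfloor 1/\gamma\rfloor)+\log(1/\delta)}{\epsilon}\right),
\]
where $\Delta(d,K)$ is the largest DS dimension of a class with $K$ labels and Natarajan dimension at most $d$. We also prove that $d\log\log\log K\lesssim\Delta(d,K)\lesssim d\log\log K$. Thus the slate size and all logarithms in $d$ and $1/\epsilon$ disappear. Poor coverage costs at most a factor $\log\log(1/\gamma)$, and some unbounded factor is unavoidable. The learner repeatedly amplifies coverage by training on subslates that contain exactly one good response. The hard classes come from finite groups defined by counting trees in words.
\end{abstract}

\section{Introduction}
An inference-time alignment method draws several responses from a fixed generative model and tries to return a good one. Hanneke, Wang and Xu \cite{HWX} gave a PAC formulation of this task in which the reward is unknown. The reference policy produces a good response with probability at least $\gamma$, and the learner trains on labeled slates of $k$ responses. Their main theorem says that learning is possible if and only if the alignment dimension $d$ of the reward class is finite.

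The bounds behind that theorem are far apart. Their tournament learner uses
\begin{equation}\label{eq:old}
O\left(\frac{k^2}{\epsilon}\left(d\log^2\frac{dk}{\epsilon}+\log\frac1\delta\right)\right)
\qquad\text{slates, for } k\geq\frac1\gamma\ln\frac2\epsilon,
\end{equation}
while their lower bound is of order $d/k^2$ at constant accuracy. In particular, \eqref{eq:old} grows at least like $1/\gamma^2$, so it is weakest when the reference policy needs the most help. They left the following question open \cite[Section 6]{HWX}.

\begin{question}\label{q:main}
How many labeled slates does alignment require, in terms of $d$, $\gamma$, $\epsilon$ and $\delta$?
\end{question}

We answer Question~\ref{q:main} up to universal constants, in the worst case over classes of dimension $d$. The answer involves one extremal function $\Delta$, which measures how far the DS dimension can exceed the Natarajan dimension over a finite alphabet. Our estimates for $\Delta$ replace \eqref{eq:old} by
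\[
O\left(\frac{d\log\log(4/\gamma)+\log(1/\delta)}{\epsilon}\right).
\]
They also show that $\Omega(d\log\log\log(1/\gamma)/\epsilon)$ slates can be necessary, however large the slates are. Hence the classical rate $(d+\log(1/\delta))/\epsilon$ is attained for each fixed $\gamma$, but not uniformly in $\gamma$. We do not determine the exact growth of $\Delta$ between the double and the triple logarithm.

\section{Preliminaries}
We work in the model of \cite{HWX}. Let $\R\subseteq\{0,1\}^{\X\times\Y}$ be a reward class with an unknown target $r^*\in\R$. A \emph{slate} is a tuple $z=(x,y_1,\ldots,y_k)\in\X\times\Y^k$, and its \emph{acceptance set} is $A(z)=\{j\in[k]:r^*(x,y_j)=1\}$. A random slate $Z$ consists of a prompt $X\sim\mathcal D_X$ and $k$ independent responses from $\piref(\cdot|X)$. The policy has \emph{coverage} $\gamma$ if $\piref(\{y:r^*(x,y)=1\}|x)\geq\gamma$ for almost every $x$.

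A learner receives $m$ independent copies of $(Z,A(Z))$ and returns a map $\hat i:\X\times\Y^k\to[k]$. Its \emph{error} is $\Pr_Z(\hat i(Z)\notin A(Z))$. As usual, all maps that occur are assumed to be measurable.

\begin{definition}[\textbf{Sample complexity}]
Let $m_\R(\gamma,k,\epsilon,\delta)$ be the least $m$ for which some learner has error at most $\epsilon$ with probability at least $1-\delta$, for all $r^*\in\R$, all $\mathcal D_X$ and all $\piref$ with coverage $\gamma$. The probability is over the sample and the learner's randomness.
\end{definition}

\begin{definition}[\textbf{Alignment dimension} \cite{HWX}]
Triples $(x_i,y_i^{(0)},y_i^{(1)})$, $i\in[s]$, are \underline{alignment shattered} if for each $b\in\{0,1\}^s$ some $r\in\R$ has $r(x_i,y_i^{(b_i)})=1$ and $r(x_i,y_i^{(1-b_i)})=0$ for all $i$. The supremum of such $s$ is $\daln(\R)$.
\end{definition}

We need two notions from multiclass learning. A set $H\subseteq[K]^n$ \emph{Natarajan-shatters} $I\subseteq[n]$ if its projection onto $I$ contains a product of two-element sets. The largest such $|I|$ is its \emph{Natarajan dimension} \cite{Nat}. A nonempty $B\subseteq[K]^n$ is a \emph{pseudo-cube} of dimension $n$ if, for every $h\in B$ and $i\in[n]$, some $h'\in B$ differs from $h$ exactly in coordinate $i$. The \emph{DS dimension} of $H$ is the largest $|I|$ for which the projection of $H$ onto $I$ contains a pseudo-cube \cite{DS,BCDMY}.

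\begin{definition}[\textbf{The function $\Delta$}]
For integers $d\geq1$ and $K\geq2$, let $\Delta(d,K)$ be the largest $n$ such that $[K]^n$ contains a pseudo-cube of Natarajan dimension at most $d$.
\end{definition}

Equivalently, $\Delta(d,K)$ is the largest DS dimension of a class with $K$ labels and Natarajan dimension at most $d$. It is nondecreasing in $K$, and the Boolean cube shows that $\Delta(d,K)\geq d$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $d\geq1$ and $K_\gamma=\max\{2,\lfloor1/\gamma\rfloor\}$. The following hold with a universal constant $C$.
\begin{enumerate}
\item[(i)] If $\daln(\R)\leq d$, then for all $\gamma,\epsilon,\delta\in(0,1)$ and all $k\geq\gamma^{-1}\ln(2/\epsilon)$,
\[
m_\R(\gamma,k,\epsilon,\delta)\leq C\,\frac{\Delta(d,K_\gamma)+\ln(1/\delta)}{\epsilon}.
\]
\item[(ii)] There is a class $\R_d$ with $\daln(\R_d)=d$ such that, for all $\gamma\leq1/2$, all $\epsilon,\delta\leq1/8$ and all $k$,
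\[
m_{\R_d}(\gamma,k,\epsilon,\delta)\geq\frac{\Delta(d,K_\gamma)+\ln(1/\delta)}{28\,\epsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:delta}
For all $d\geq1$ and $K\geq4$,
\[
\frac d4\log_2\log_2\log_2K\;\leq\;\Delta(d,K)\;\leq\;14d+4d\ln\log_2K .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:delta} also bears on ordinary classification. Together with \cite{Pab}, it shows that a class with $K\geq4$ labels and Natarajan dimension $d\geq1$ is learnable in the realizable case from $O((d\log\log K+\log(1/\delta))/\epsilon)$ examples.
\end{remark}

\section{Related works}

\paragraph{Alignment and multiple correct answers.}
The closest work is \cite{HWX}. From it we take the model, the dimension, and the idea of treating pairwise comparisons as a partial concept class in the sense of \cite{AHHM}.

Hanneke, Mansouri, Pour, Shaeiri and Wang \cite[Theorem A]{HMPSW} later studied $k$ labels of which at most $\ell$ are correct. With full-set feedback they obtain the bound $O_\ell((d'\log((d'+1)(k+1)/\epsilon)+\log(2/\delta))/\epsilon)$, where $d'$ is a generalized Natarajan dimension. Slates fit their model, but $\ell$ can then be as large as $k$. Our bound depends on neither $\ell$ nor $k$ and has no factor $\log(1/\epsilon)$.

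According to its title, the preprint \cite{Bit} concerns selection from a single reward bit. We have not had access to its text and make no claim about its bounds. The lower bound of Theorem~\ref{thm:main} applies to any feedback that can be computed from a labeled slate.

\paragraph{Natarajan and DS dimensions.}
Pabbaraju \cite{Pab}, building on \cite{HMMS}, proved that the one-inclusion density is at most the DS dimension. Our learner relies on this theorem. The best earlier upper bound on $\Delta$ that we know is $O(d\log K)$; see the discussion in \cite{HMMS}. Constantinescu, Kahle and Varbaro \cite{CKV} showed that flag-no-square pseudomanifolds have doubly exponentially many vertices, which is a geometric precedent for the case $d=1$ of our upper bound.

Brukhim et al.\ \cite{BCDMY} proved that $\Delta(1,K)$ is unbounded, using groups constructed by Januszkiewicz and \'Swi\k{a}tkowski \cite{JS}. The use of cosets as labels, and of retractions onto subgroups, comes from those works. Our groups are defined directly, need no geometric group theory, and give a triply exponential alphabet. The word statistics that define them are relatives of Magnus coefficients and of the letter-linking invariants of Monroe and Sinha \cite{MS}.

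\paragraph{Other techniques.}
Isolating one solution by subsampling at a guessed scale is an idea of Valiant and Vazirani \cite{VV}. Lemma~\ref{lem:loo} is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}, and we prove it in the form we need. Lemma~\ref{lem:rank} is a variant of the analysis of ranking by number of wins by Balcan et al.\ \cite{BBBCLS}.

\section{Examples}
The two examples below supply the hard instances for Theorem~\ref{thm:main}. The first also enters the proof of the upper bound, where it shows that the cost of the last learning stage is $O(\Delta)$.

\subsection{Natarajan dimension one allows large pseudo-cubes}

A \emph{lettered tree} is a finite tree with directed edges in which each vertex carries a letter of $[n]$. Let $\sigma,\tau$ be disjoint lettered trees with vertices $u\in\sigma$ and $v\in\tau$. Suppose that the letter of $u$ does not occur in $\tau$ and the letter of $v$ does not occur in $\sigma$. Then the tree obtained by adding the edge $u\to v$ is called a \emph{join} of $\sigma$ and $\tau$.

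\begin{example}\label{ex:trees}
Let $\T$ be the smallest family of lettered trees, up to isomorphism, that contains all single vertices and is closed under joins. For $\tau\in\T$ and a word $w$ over $[n]$, let $N_\tau(w)\in\mathbb F_2$ be the parity of the number of maps $\phi$ from the vertices of $\tau$ to the positions of $w$ such that
\begin{itemize}
\item position $\phi(v)$ carries the letter of $v$, for every vertex $v$, and
\item $\phi(u)<\phi(v)$ for every edge $u\to v$.
\end{itemize}
The maps need not be injective. Write $w\equiv w'$ if $N_\tau(w)=N_\tau(w')$ for all $\tau\in\T$, and let $G$ be the set of equivalence classes.
\end{example}

\begin{lemma}\label{lem:group}
Concatenation makes $G$ a group of order at most $2^{2^{4^n}}$.
\end{lemma}

\begin{proof}
Each side of a join misses a letter of the other side. By induction, a tree of $\T$ with $s$ distinct letters has at most $2^{s-1}$ vertices. Put $V=2^{n-1}$. A tree can be built by attaching one leaf at a time, and there are at most $2nV$ choices for the direction, letter and neighbor of the new leaf. Hence
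\[
|\T|\leq\sum_{t=1}^Vn(2nV)^{t-1}\leq(2nV)^V\leq2^{n2^n}\leq2^{4^n},
\qquad |G|\leq2^{|\T|}.
\]

The family $\T$ is closed under taking connected subgraphs. Indeed, a connected subgraph of a join either lies in one side, or contains the added edge and is a join of connected subgraphs of the two sides. The claim follows by induction.

For a forest, define $N$ as the product over its components, with value $1$ for the empty forest. Classify the maps into $ww'$ by the set $I$ of vertices sent into $w$. This gives
\begin{equation}\label{eq:concat}
N_\tau(ww')=\sum_IN_{\tau[I]}(w)\,N_{\tau[I^c]}(w'),
\end{equation}
where $I$ ranges over the vertex sets with no edge directed from $I^c$ to $I$. All components on the right belong to $\T$, so concatenation is well defined on $G$.

The right side of \eqref{eq:concat} is $N_\tau(w')$ plus terms that involve $w'$ only through smaller trees. By induction on the size of $\tau$, the relation $ww'\equiv ww''$ therefore implies $w'\equiv w''$. A finite monoid with left cancellation is a group.
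\end{proof}

Let $G_i$ consist of the classes of words that avoid the letter $i$. It is a submonoid of a finite group, and hence a subgroup.

\begin{lemma}\label{lem:cube}
The set $B=\{(gG_1,\ldots,gG_n):g\in G\}$ is a pseudo-cube of Natarajan dimension $1$. Consequently, $\Delta(d,K)\geq dn$ whenever $K\geq2^{2^{4^n}}$.
\end{lemma}

\begin{proof}
Let $\rho_i$ delete every occurrence of $i$ from a word. Then $N_\tau(\rho_iw)=N_\tau(w)$ if $\tau$ avoids $i$, and $N_\tau(\rho_iw)=0$ otherwise. So $\rho_i$ induces an endomorphism of $G$, which fixes $G_i$ pointwise and maps each $G_j$ into itself. The same formulas give
\begin{equation}\label{eq:member}
g\in G_i\quad\Longleftrightarrow\quad N_\tau(g)=0\text{ for every }\tau\in\T\text{ that contains }i.
\end{equation}
The one-letter word $i$ lies in $G_j$ for all $j\neq i$, and by \eqref{eq:member} it does not lie in $G_i$. Multiplying $g$ on the right by this word changes exactly the $i$th coset. Thus $B$ is a pseudo-cube.

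Suppose that two coordinates $i\neq j$ are Natarajan-shattered. Then there are $g_1,\ldots,g_4\in G$ with
\[
g_1G_i=g_2G_i\neq g_3G_i=g_4G_i,\qquad g_1G_j=g_4G_j\neq g_2G_j=g_3G_j .
\]
Put $a=g_1^{-1}g_2$, $b=g_2^{-1}g_3$, $b'=g_1^{-1}g_4$ and $a'=g_4^{-1}g_3$. Then
\[
g:=ab=b'a',\qquad a\in G_i\setminus G_j,\quad b\in G_j\setminus G_i,\quad b'\in G_j,\quad a'\in G_i .
\]
We have $\rho_i(g)=a\rho_i(b)\notin G_j$. By \eqref{eq:member}, some $\sigma\in\T$ containing $j$ has $N_\sigma(\rho_ig)=1$. This $\sigma$ must avoid $i$, and so $N_\sigma(g)=1$. In the same way, $\rho_j(g)=\rho_j(a)b\notin G_i$ gives a tree $\tau\in\T$ that contains $i$, avoids $j$, and has $N_\tau(g)=1$.

Let $\kappa\in\T$ be the join of $\sigma$ and $\tau$ along an edge from a $j$-vertex of $\sigma$ to an $i$-vertex of $\tau$. Since $g=ab$, some word representing $g$ has every $j$ before every $i$. In that word the new edge imposes no constraint, so $N_\kappa(g)=N_\sigma(g)N_\tau(g)=1$. Since $g=b'a'$, another word representing $g$ has every $i$ before every $j$. There the constraint cannot be met, so $N_\kappa(g)=0$. This is a contradiction.

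Finally, the Cartesian power $B^d$ is a pseudo-cube of dimension $dn$ with at most $|G|$ values in each coordinate. A Natarajan-shattered set contains at most one coordinate from each of the $d$ factors.
\end{proof}

\subsection{Pseudo-cubes give reward classes of small dimension}

\begin{example}\label{ex:hard}
Fix $d\geq1$. For each $K\geq2$, choose a pseudo-cube $B_K\subseteq[K]^{\Delta(d,K)}$ of Natarajan dimension at most $d$. (Lemma~\ref{lem:shrink} below shows that $\Delta(d,K)$ is finite and that $B_2=[2]^d$.) Let
\[
\X=\{x_0\}\cup\{(K,i):K\geq2,\ i\in[\Delta(d,K)]\},\qquad\Y=\mathbb N .
\]
For $h\in B_K$, let $r_{K,h}$ accept only the response $h_i$ at each prompt $(K,i)$, and let it accept every response at all other prompts. Set $\R_d=\{r_{K,h}:K\geq2,\ h\in B_K\}$.
\end{example}

We check that $\daln(\R_d)=d$. Every witness for a shattered family rejects a response at each prompt of the family. So all witnesses and all prompts share one value of $K$. The prompts are distinct, because the unique accepted response at a prompt cannot stay fixed for one triple while changing for another. The corresponding coordinates are therefore Natarajan-shattered by $B_K$, and there are at most $d$ of them. The block $K=2$ gives equality.

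\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:delta}}
Section~\ref{sec:shrink} completes the proof of Theorem~\ref{thm:delta}. It also shows that a polynomial change in $K$ changes $\Delta(d,K)$ by at most a constant factor.

The learner is built and analyzed in Sections~\ref{sec:isolation}--\ref{sec:upper}. Its basic step is a multiclass learning problem that raises the chance of selecting a good response from $1/L$ to $\Omega(1/\log L)$. After four such steps, pairwise comparisons are cheap enough to finish the job. Section~\ref{sec:lower} proves the lower bound.

\subsection{Shrinking the alphabet}\label{sec:shrink}

\begin{fact}[\cite{HL}]\label{fact:sauer}
If $H\subseteq[\ell]^n$ has Natarajan dimension at most $d$, where $1\leq d\leq n$, then
\[
|H|\leq\sum_{i\leq d}\binom ni\binom\ell2^i\leq(en/d)^d\ell^{2d}.
\]
\end{fact}

\begin{lemma}\label{lem:shrink}
We have $\Delta(d,2)=d$. If $K,L\geq2$ are integers and $L\leq K^c$ for a real $c\geq1$, then
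\[
\Delta(d,L)\leq\max\{10d,\Delta(d,K)\}+4d(1+\ln c).
\]
\end{lemma}

\begin{proof}
To \emph{pin} a coordinate of a pseudo-cube, choose a value that occurs there, keep only the vectors with that value, and delete the coordinate. The result is a pseudo-cube of dimension one less, and its Natarajan dimension is no larger. Each coordinate takes at least two values, so by induction a pseudo-cube of dimension $n$ has at least $2^n$ elements. In particular, a binary pseudo-cube is a full cube, and $\Delta(d,2)=d$.

Let $B$ be a pseudo-cube of dimension $n\geq10d$ and Natarajan dimension at most $d$. Let $\ell(B)$ be the largest number of values taken by one coordinate. Since $ex\leq2^{x/2}$ for $x\geq10$, we have $(en/d)^d\leq2^{n/2}\leq|B|^{1/2}$. Fact~\ref{fact:sauer} then gives
\begin{equation}\label{eq:size}
|B|\leq\ell(B)^{4d}.
\end{equation}

Now start from any pseudo-cube over $[L]$ of Natarajan dimension at most $d$. While the dimension is at least $10d$ and $\ell(B)>K$, pin a coordinate with $\ell(B)$ values to its rarest value. Each step divides $|B|$ by at least $\ell(B)$. So it lowers $\ln|B|$ by at least $\ln K$, and by \eqref{eq:size} it also multiplies $\ln|B|$ by at most $1-1/(4d)$.

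If any step is taken, then initially $\ln|B|\leq4dc\ln K$ by \eqref{eq:size}. After $\lceil4d\ln c\rceil$ steps we have $\ln|B|\leq4d\ln K$. Another $4d$ steps would leave $|B|\leq1$, which is impossible in positive dimension. So at most $4d(1+\ln c)$ steps are taken. When the process stops, either the dimension is below $10d$, or the coordinates can be relabeled by $[K]$ and the dimension is at most $\Delta(d,K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Lemma~\ref{lem:shrink} with $K=2$ and $c=\log_2L$ gives $\Delta(d,L)\leq14d+4d\ln\log_2L$. For the lower bound, put $x=\frac12\log_2\log_2\log_2K$. Lemma~\ref{lem:cube} and $\Delta(d,K)\geq d$ give $\Delta(d,K)\geq d\max\{1,\lfloor x\rfloor\}\geq dx/2$.
\end{proof}

Taking $c=9$ in Lemma~\ref{lem:shrink} and using $\Delta(d,K)\geq d$, we also obtain
\begin{equation}\label{eq:poly}
\Delta(d,K^9)\leq23\,\Delta(d,K).
\end{equation}

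\subsection{Learning the isolation class}\label{sec:isolation}
Assume from here through Section~\ref{sec:upper} that $\daln(\R)\leq d$. For $L\geq2$, let $\mathcal U_L=\bigcup_{t=1}^L\X\times\Y^t$. Each $r\in\R$ defines a partial function $h_r:\mathcal U_L\to[L]\cup\{*\}$ by
\[
h_r(x,y_1,\ldots,y_t)=
\begin{cases}
j,&\text{if $j$ is the only index with }r(x,y_j)=1,\\
*,&\text{if the number of such indices is not one.}
\end{cases}
\]
We call these functions the \emph{isolation class} and write $h^*=h_{r^*}$. A predictor $f$ makes a \emph{mistake} at $u$ if $h^*(u)\notin\{*,f(u)\}$.

The next fact combines the density bound of \cite[Theorem 1]{Pab} with the standard orientation of a one-inclusion hypergraph whose out-degrees are at most the ceiling of its maximum density \cite{ACSZ,HMMS}.

\begin{fact}[\cite{Pab}]\label{fact:oig}
If $H\subseteq[L]^n$ has DS dimension at most $D$, there is a rule for predicting $h_i$ from $i$ and $(h_j)_{j\neq i}$ that, for each $h\in H$, is wrong for at most $D$ indices $i$.
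\end{fact}

A learning rule is \emph{symmetric} if it ignores the order of its sample. Its \emph{leave-one-out loss} on a sample is the sum, over the examples, of the loss on that example after training on all the others.

\begin{lemma}\label{lem:isolation}
There is a symmetric rule $\mathbb A_L$, returning predictors $\mathcal U_L\to[L]$, that makes at most $\Delta(d,L)$ leave-one-out mistakes on every sample labeled by a member of the isolation class.
\end{lemma}

\begin{proof}
For a finite $U\subseteq\mathcal U_L$, let $H_U\subseteq[L]^U$ consist of the restrictions $h_r|_U$ that contain no $*$. Suppose that $H_U$ Natarajan-shatters points $u_i=(x_i,y_{i,1},\ldots,y_{i,t_i})$, $i\in[s]$, with label pairs $\{a_i,b_i\}$. A reward with $h_r(u_i)=a_i$ accepts $y_{i,a_i}$ and rejects $y_{i,b_i}$, and the reverse holds if $h_r(u_i)=b_i$. So the triples $(x_i,y_{i,a_i},y_{i,b_i})$ are alignment shattered, and $s\leq d$. Therefore $H_U$ has DS dimension at most $\Delta(d,L)$. Fix a rule from Fact~\ref{fact:oig} for each $U$, extended arbitrarily to inputs inconsistent with $H_U$.

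To predict at $u$, first discard the examples labeled $*$. If $u$ is among the remaining points, copy its label. Otherwise, let $U$ consist of $u$ and the remaining points, and apply the rule for $H_U$.

Leaving out an example causes no mistake if it is labeled $*$ or if its point is repeated. Every other example leads to the same set $U$, and the true labeling of $U$ belongs to $H_U$. Fact~\ref{fact:oig} gives the bound.
\end{proof}

\begin{lemma}[\cite{ACSZ}]\label{lem:loo}
Let $E_1,\ldots,E_{2n}$ be i.i.d.\ examples, and consider a loss with values in $[0,1]$. Suppose that a symmetric rule has leave-one-out loss at most $M$ on every prefix, almost surely. Let $f_t$ be its output on $E_1,\ldots,E_{t-1}$. With probability at least $1-\delta$, the uniform mixture of $f_{n+1},\ldots,f_{2n}$ has expected loss at most $4(M+\ln(1/\delta))/n$ on a fresh example.
\end{lemma}

\begin{proof}
Let $\ell_t$ be the loss of $f_t$ on $E_t$, and let $R_t=\E[\ell_t|E_1,\ldots,E_{t-1}]$. All sums are over $n<t\leq2n$. Since $e^{-x}\leq1-x/2$ on $[0,1]$, successive conditioning gives $\E\exp(\sum_t(R_t/2-\ell_t))\leq1$.

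Next condition on the multiset $\{E_1,\ldots,E_t\}$ and on $E_{t+1},\ldots,E_{2n}$. This determines every $\ell_s$ with $s>t$. By exchangeability, the conditional mean of $\ell_t$ is at most $M/t\leq M/n$. Since $e^x\leq1+2x$ on $[0,1]$, the conditional mean of $e^{\ell_t}$ is at most $e^{2M/n}$. Applying this for $t=n+1,\ldots,2n$ in turn gives $\E\exp(\sum_t\ell_t)\leq e^{2M}$.

By Cauchy--Schwarz, $\E\exp(\sum_tR_t/4)\leq e^M$. Markov's inequality completes the proof.
\end{proof}

\subsection{The amplify-and-rank learning procedure}
A \emph{selector} $q$ assigns to each slate $z$ a distribution $q(\cdot|z)$ on $[k]$. Write $p_q(z)=q(A(z)|z)$ for its success probability. The learner can compute $p_q$ on training slates, although not on test slates.

In this subsection the distribution of $Z$ is arbitrary, and $q$ is a known selector that is fixed before the sample is drawn. Define
\[
\varphi(L)=12(1+\lfloor\log_2L\rfloor).
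\]
Figure~\ref{fig:alg} shows how the lemmas below fit together.

\begin{figure}[ht]
\fbox{\parbox{0.96\linewidth}{
\textbf{Input:} an integer $L\geq512$ and six disjoint blocks of labeled slates.
\begin{enumerate}
\item Let $q_0$ be the uniform selector and $L_0=L$.
\item \textbf{Amplify.} For $j=0,1,2,3$, apply Lemma~\ref{lem:amplify} to $(q_j,L_j)$ on a new block. Call the result $q_{j+1}$ and set $L_{j+1}=\varphi(L_j)$.
\item \textbf{Rank.} Apply Lemma~\ref{lem:finish} to $(q_4,L_4)$ on the fifth block. Call the result $q_5$.
\item \textbf{Validate.} Use the last block to fix the random seed of $q_5$, and return the resulting map $\hat i$.
\end{enumerate}}}
\caption{The learner analyzed in Theorem~\ref{thm:upper}.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:amplify}
Given $q$, an integer $L\geq2$ and $2n$ labeled slates, one can construct a selector $q'$ such that, with probability at least $1-\delta$,
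\[
\Pr_Z\left(p_q(Z)\geq\frac1L\ \text{ and }\ p_{q'}(Z)<\frac1{\varphi(L)}\right)\leq\frac{48(\Delta(d,L)+\ln(1/\delta))}{n}.
\]
\end{lemma}

\begin{proof}
Let $T=\{1,2,4,\ldots,2^{\lfloor\log_2L\rfloor}\}$. A \emph{$t$-subslate} of $z$ is a tuple $(x,y_{a_1},\ldots,y_{a_t})$ whose indices are drawn independently from $q(\cdot|z)$. Let $t(z)$ be the largest $t\in T$ with $tp_q(z)\leq1$.

Suppose that $p=p_q(z)\geq1/L$, and put $t=t(z)$. Then $tp>1/2$, since otherwise $2t\leq1/p\leq L$ would be a larger choice. So a $t$-subslate has exactly one accepted entry with probability
\begin{equation}\label{eq:isolate}
tp(1-p)^{t-1}\geq\tfrac12(1-1/t)^{t-1}\geq\frac1{2e}>\frac16,
\end{equation}
where the powers are read as $1$ when $t=1$.

From each training slate $Z_i$, draw a $t(Z_i)$-subslate $U_i$. The examples $(U_i,h^*(U_i))$ are i.i.d.\ and known to the learner. Apply Lemma~\ref{lem:loo} to $\mathbb A_L$ on these examples, and let $\hat h$ be the resulting mixture. Let $\xi(z)$ be the probability that $\hat h$ makes a mistake on a $t(z)$-subslate of $z$. With probability at least $1-\delta$,
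\[
\E_Z\,\xi(Z)\leq4(\Delta(d,L)+\ln(1/\delta))/n .
\]

The selector $q'$ chooses $t\in T$ uniformly, draws a $t$-subslate $U=(x,y_{a_1},\ldots,y_{a_t})$, and returns $a_{\hat h(U)}$. If $\hat h(U)>t$, it returns $a_1$. It uses no test labels, and it chooses $t=t(z)$ with probability $1/|T|$. If $p_q(z)\geq1/L$ and $\xi(z)\leq1/12$, then \eqref{eq:isolate} gives
\[
p_{q'}(z)\geq\frac{1/6-1/12}{|T|}=\frac1{\varphi(L)}.
\]
Markov's inequality bounds the probability that $\xi(Z)>1/12$.
\end{proof}

The last stage turns moderate success into success close to one. Fix a comparator $g:\X\times\Y^2\to\{1,2\}$ and a slate $z$, and abbreviate $q(\cdot|z)$ to $q$. For $a,b\in[k]$, put
\[
W(a,b)=\tfrac12\one[g(x,y_a,y_b)=1]+\tfrac12\one[g(x,y_b,y_a)=2],
\]
so that $W(a,b)+W(b,a)=1$. Extend $W$ bilinearly to measures on $[k]$, and call $W(a,q)$ the \emph{score} of $a$. Let $w\leq q$ be the measure of mass $1/(2L)$ obtained by taking mass from $q$ in decreasing order of score, with ties broken by index. Define a selector by $q_g(\cdot|z)=2Lw$. Let $\xi(g,z)$ be the probability that $g$ makes a mistake on a $2$-subslate of $z$.

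\begin{lemma}\label{lem:rank}
If $p_q(z)\geq1/L$, then $1-p_{q_g}(z)\leq4L^2\,\xi(g,z)$.
\end{lemma}

\begin{proof}
Write $p=p_q(z)$ and $\xi=\xi(g,z)$. Let $q_+$ and $q_-$ be the restrictions of $q$ to the accepted and the rejected indices. Then $W(q_-,q_+)=\xi/2$.

Let $\beta$ be the rejected part of $w$, with mass $b$. Let $\nu$ be the accepted part of $q-w$, with mass $c\geq p-1/(2L)\geq1/(2L)$. We may assume that $b>0$. Since $W(\beta,\beta)=b^2/2$ and $W(\nu,\nu)=c^2/2$,
\begin{align*}
W(\beta,q)&=W(\beta,\beta)+W(\beta,q_--\beta)+W(\beta,q_+)\leq b(1-p)-b^2/2+\xi/2,\\
W(\nu,q)&\geq W(\nu,\nu)+W(\nu,q_-)\geq c(1-p)+c^2/2-\xi/2.
\end{align*}
Every index in the support of $\beta$ scores at least as high as every index in the support of $\nu$. Hence $W(\beta,q)/b\geq W(\nu,q)/c$. Substituting the two estimates gives $b+c\leq\xi(1/b+1/c)$, that is, $bc\leq\xi$. Therefore $1-p_{q_g}(z)=2Lb\leq4L^2\xi$.
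\end{proof}

We now apply Lemma~\ref{lem:loo} to whole slates. This keeps the factor $L^2$ away from the confidence term.

\begin{lemma}\label{lem:finish}
Given $q$, an integer $L\geq2$ and $2n$ labeled slates, one can construct a selector $q'$ such that, with probability at least $1-\delta$,
\[
\E_Z\Big[\one[p_q(Z)\geq1/L]\,(1-p_{q'}(Z))\Big]\leq\frac{16L^2d+4\ln(1/\delta)}{n}.
\]
\end{lemma}

\begin{proof}
Define a rule on samples of labeled slates as follows. Draw one $2$-subslate from each slate, independently, and run $\mathbb A_2$ on them to obtain a comparator $g$. Return the average of $q_g$ over these draws. This selector is a deterministic symmetric function of the sample. Let the loss of a selector $f$ on $z$ be $\one[p_q(z)\geq1/L](1-p_f(z))$.

Fix slates $z_1,\ldots,z_s$. Draw independent $2$-subslates $U_1,\ldots,U_s$, and let $g_i$ be trained on all of them except $U_i$. Then $U_i$ is independent of $g_i$. By Lemmas~\ref{lem:rank} and~\ref{lem:isolation}, the leave-one-out loss of the rule is at most
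\[
4L^2\sum_{i=1}^s\E\,\xi(g_i,z_i)
=4L^2\,\E\sum_{i=1}^s\one[g_i\text{ makes a mistake at }U_i]
\leq4L^2\Delta(d,2)=4L^2d .
\]
Take $q'$ to be the mixture given by Lemma~\ref{lem:loo}.
\end{proof}

\subsection{Upper bound}\label{sec:upper}
We first prove a statement that makes no assumption on how a slate is generated.

\begin{theorem}\label{thm:upper}
Let $\daln(\R)\leq d$ and $L\geq512$, and let $Z$ have any distribution on $\X\times\Y^k$. From
\[
O\left(\frac{\Delta(d,L)+\ln(1/\delta)}{\epsilon}\right)
\]
labeled slates, the procedure of Figure~\ref{fig:alg} returns a map $\hat i$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\Pr_Z\left(|A(Z)|\geq k/L\ \text{ and }\ \hat i(Z)\notin A(Z)\right)\leq\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Put $D=\Delta(d,L)$ and $\delta'=\delta/7$, and give each block $2n$ slates. The function $\varphi$ is nondecreasing and $\varphi(L)\leq L$, so $L_j\leq L$ for all $j$.

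As $L\to\infty$, we have $L_4=O(\log\log\log\log L)$, and hence $L_4^2=o(\log\log\log L)$. The lower bound in Theorem~\ref{thm:delta}, together with $D\geq d$ for bounded $L$, gives
\begin{equation}\label{eq:absorb}
L_4^2\,d\leq C_0D
\end{equation}
for a universal constant $C_0$.

Apply Lemmas~\ref{lem:amplify} and~\ref{lem:finish} with confidence parameter $\delta'$, conditioning each time on the earlier stages. Note that $p_{q_0}(z)=|A(z)|/k$. If $p_{q_0}(z)\geq1/L_0$, then either $p_{q_4}(z)\geq1/L_4$, or $z$ lies in the exceptional event of one of the four amplification steps. So, with probability at least $1-5\delta'$,
\[
\E_Z\Big[\one[|A(Z)|\geq k/L]\,(1-p_{q_5}(Z))\Big]
\leq\frac{192(D+\ln(1/\delta'))+16L_4^2d+4\ln(1/\delta')}{n}.
\]
By \eqref{eq:absorb}, this is at most $\epsilon/8$ when $n=\lceil C_1(D+\ln(1/\delta'))/\epsilon\rceil$ for a large enough universal constant $C_1\geq24$.

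It remains to produce a deterministic map. For $\theta\in(0,1)$, let $f_\theta(z)$ be the least $j$ with $q_5([j]|z)\geq\theta$. For uniform $\theta$, the index $f_\theta(z)$ has law $q_5(\cdot|z)$. Call the left side of \eqref{eq:goal} the \emph{risk} of a map. The mean risk of $f_\theta$ is then at most $\epsilon/8$.

Draw $J=\lceil\log_2(1/\delta')\rceil$ independent seeds. By Markov's inequality, one of them has risk at most $\epsilon/4$, except with probability $2^{-J}\leq\delta'$. Return the map with the least empirical risk on the last block. By Chernoff's bounds, a map of risk at most $\epsilon/4$ has empirical risk below $\epsilon/2$, and a map of risk above $\epsilon$ has empirical risk above $\epsilon/2$, each except with probability $e^{-n\epsilon/12}$. Since $Je^{-n\epsilon/12}\leq\delta'$, the total failure probability is at most $7\delta'=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
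Put $\alpha=\gamma^3/12$, $\lambda=\gamma/8$ and $u=\gamma(1-\lambda)$. Given the prompt, $|A(Z)|$ is binomial with success probability at least $\gamma$. Markov's inequality for $\lambda^{|A(Z)|}$ gives
\[
\Pr(|A(Z)|\leq\alpha k)\leq\lambda^{-\alpha k}(1-u)^k .
\]
Here $-\ln(1-u)\geq u+u^2/2\geq\gamma-\gamma^2/8+49\gamma^2/128\geq\gamma+\gamma^2/4$. Also $\alpha\ln(1/\lambda)\leq3\alpha/\gamma=\gamma^2/4$. Therefore
\[
\Pr(|A(Z)|\leq\alpha k)\leq e^{-\gamma k}\leq\epsilon/2 .
\]

Let $L=K_\gamma^9\geq512$. Since $1/\gamma\leq3K_\gamma/2$, we have $1/\alpha\leq41K_\gamma^3\leq L$. So $|A(Z)|<k/L$ has probability at most $\epsilon/2$. Apply Theorem~\ref{thm:upper} with accuracy $\epsilon/2$, and use \eqref{eq:poly} to bound $\Delta(d,L)$ by $23\,\Delta(d,K_\gamma)$.
\end{proof}

\begin{remark}
A learner that does not know $\gamma$ can take $L=\max\{k,512\}$ in Theorem~\ref{thm:upper}. Its error is then at most $\Pr(A(Z)=\emptyset)+\epsilon$, using $O((d\log\log L+\log(1/\delta))/\epsilon)$ slates.
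\end{remark}

\subsection{Lower bound}\label{sec:lower}
We apply the classical rare-points argument \cite{EHKV} to Example~\ref{ex:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $K=\lfloor1/\gamma\rfloor\geq2$ and $D=\Delta(d,K)$. Let $\piref(\cdot|x)$ be uniform on $[K]$ for every $x$. This policy has coverage $1/K\geq\gamma$ for every target $r_{K,h}$. It does not depend on $h$, so we may reveal it to the learner. Suppose that some learner succeeds with $m$ slates.

First give mass $8\epsilon/D$ to each prompt $(K,i)$ and the remaining mass to $x_0$. Draw $h$ uniformly from $B_K$. If $m\leq D/(16\epsilon)$, then each $(K,i)$ is absent from the sample with probability at least $1/2$. When it is absent, condition on the unlabeled training slates, the test slate, the learner's randomness and $(h_j)_{j\neq i}$. These determine the response selected at $(K,i)$. Since $B_K$ is a pseudo-cube, $h_i$ is still uniform on at least two values. So the selection is wrong with probability at least $1/2$.

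The expected error is therefore at least $2\epsilon$, while the error never exceeds $8\epsilon$. Hence, for some $h$, the error exceeds $\epsilon$ with probability at least $1/7>\delta$. This proves that $m>D/(16\epsilon)$.

Next give mass $4\epsilon$ to $(K,1)$ and the rest to $x_0$, and take $h,h'\in B_K$ with $h_1\neq h'_1$. With probability $(1-4\epsilon)^m\geq e^{-8\epsilon m}$, only $x_0$ occurs in the sample. On this event the output has the same law under both targets. The errors of any fixed map under the two targets sum to at least $4\epsilon$, so one of them exceeds $\epsilon$. Thus $\delta\geq\frac12e^{-8\epsilon m}$. Since $\delta\leq1/8$, this gives $m\geq\ln(1/\delta)/(12\epsilon)$.

Adding the inequalities $16\epsilon m\geq D$ and $12\epsilon m\geq\ln(1/\delta)$ completes the proof.
\end{proof}

\section{Discussion}
By Theorem~\ref{thm:main} and \cite{Pab}, alignment with dimension $d$ and coverage $\gamma\leq1/2$ has the same worst-case sample complexity, up to constants, as classification with Natarajan dimension $d$ and $\lfloor1/\gamma\rfloor$ labels. Infinite response spaces, several good responses per prompt and an unknown reference policy together cost only a constant factor. Our results concern sample size only, and we make no claim about running time.

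\subsection{The exact growth of $\Delta$}
Theorem~\ref{thm:delta} leaves a gap between $\log\log\log K$ and $\log\log K$. Any improvement on either side transfers directly to alignment. A family of $n$-dimensional pseudo-cubes of Natarajan dimension one over alphabets of size $2^{2^{O(n)}}$ would show that the upper estimate is sharp.

\subsection{Rates for individual classes}
Our upper bound holds for every class, whereas the matching lower bound is proved for one class of each dimension. Some classes are easier. For instance, if all rewards differ at a single prompt, one large slate can reveal many shattered pairs at once. It remains open to determine the sample complexity of every individual class up to constants.

\section*{AI disclosure}
This paper, including its proofs, was produced by an AI system.

\end{document}
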